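\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Price of Mutual Information Privacy in Hypothesis Testing and Data Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curator wishes to decide among $m$ hypotheses using records held by $n$ respondents, each of whom may leak at most $\epsilon$ nats of mutual information under every hypothesis. This work determines the cost of the constraint at every leakage level. For two hypotheses on any finite alphabet, some memoryless mechanism keeps a fraction $1-e^{-\epsilon}$ of the Chernoff-Stein exponent, and no larger fraction can be guaranteed. For three or more hypotheses, memoryless mechanisms guarantee no positive fraction. Interaction removes this obstacle: in three rounds the curator can publish $\rho n$ synthetic records whose joint law is \emph{exactly} that of $\rho n$ raw records under each hypothesis. The largest rate $\rho$ over all interactive protocols is given by a single-letter formula, and its worst-case value is exactly $1-e^{-\epsilon/(m-1)}$. The region of all $m(m-1)$ error exponents is also found.
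\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, mutual information privacy, synthetic data, Blackwell order, interactive protocols, error exponents.
\end{IEEEkeywords}

\section{Introduction}
A dataset released under a privacy constraint is worth less to a statistician than the raw data, and a publisher needs to know by how much. Liao, Sankar, Tan and Calmon~\cite{Liao} posed this question for hypothesis testing. In their model, every record passes through the same mechanism, the mutual information (MI) between a record and its release is bounded under each hypothesis, and utility is a Chernoff-Stein exponent. They solved a Euclidean approximation of the problem for small leakage and left general leakage levels open.

A simple baseline is subsampling. On an alphabet of size $M$, disclosing a random fraction $\epsilon/\log M$ of the records meets a budget of $\epsilon$ nats. The disclosed records are genuine samples and can be used in any analysis, but their share vanishes as the alphabet grows. Mechanisms tailored to a test may do better, but they usually serve only one criterion.

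We show that the two advantages can be combined. A curator can produce records with exactly the right distribution, at a rate bounded below independently of the alphabet. We find the best rate for every family of hypotheses, and its exact worst case.

\subsection{Our Contributions}
\begin{enumerate}
\item For the binary problem of~\cite{Liao}, the worst-case ratio of the private exponent to the non-private one is exactly $1-e^{-\epsilon}$ (Theorem~\ref{thm:binary}). Gamma-distributed likelihood ratios are least favorable (Proposition~\ref{prop:gamma}).
\item For the $m$-ary problem of~\cite{Liao} with $m\ge3$, this ratio is zero for every finite $\epsilon$ (Theorem~\ref{thm:three}).
\item Our main result is the largest rate at which an interactive protocol can synthesize exact samples (Theorem~\ref{thm:rate}). Three rounds attain it. Its worst-case value is $1-e^{-\epsilon/(m-1)}$ (Theorem~\ref{thm:worst}).
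\item We characterize all $m(m-1)$ error exponents that interactive protocols can achieve together (Theorem~\ref{thm:region}).
\end{enumerate}

\subsection{Related Work}
Tang and Han~\cite{TangHan} study the Chernoff information of a memoryless encoder under one MI constraint, taken under a mixture of two hypotheses. They show that the uncompressed value is reached only when the rate equals the entropy of the likelihood ratio. Kazemi and Jog~\cite{KazemiJog} characterize, up to constants, the information needed for constant advantage in an interactive binary test. Our results concern exact constants, any number of hypotheses, and all decision problems.

Multiplicative guarantees are known for quantizers with a fixed number of levels~\cite{BNOP,PJL}, with unavoidable logarithmic losses. No fixed number of levels keeps a constant fraction of relative entropy~\cite[Prop.~5]{BNOP}. Theorem~\ref{thm:binary} shows that a fixed MI budget does. The example behind Theorem~\ref{thm:three} uses the same idea as theirs, spreading the divergence over many scales.

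Exact synthesis is domination in Blackwell's order~\cite{Blackwell}. Without privacy, large-sample domination is governed by a continuum of R\'enyi-type divergences~\cite{MPST,FFHT}. Theorem~\ref{thm:rate} shows that MI privacy tightens only the relative entropy conditions. Its proof is constructive and does not use those results. Approximate synthesis under local differential privacy is studied in~\cite{Multi}.

Several of our tools are borrowed. Estimating the hypothesis and then adapting the experiment goes back to Chernoff~\cite{Chernoff}. A rarely used extra stage appears in~\cite{LalithaJavidi}. The factorization of transcripts is standard~\cite{BJKS,BGMNW}, as is the convex-envelope view of channels~\cite{WW}. Proposition~\ref{prop:gamma} follows Shannon's argument that Gaussian sources are hardest to compress, applied to the Itakura-Saito distortion, for which see~\cite{Buzo}.

\subsection{Notation}
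Distributions are row vectors, and logarithms are natural. A mechanism $\bW$ is a channel, $\bp\bW$ is its output distribution, and $I(\bp,\bW)$ is the MI between its input and output. We abbreviate
\[
D_{kj}=D(\bp_k\|\bp_j),\qquad D_{kj}(\bW)=D(\bp_k\bW\|\bp_j\bW).
\]
The type of a string is its empirical distribution. The norm $\|\cdot\|$ is the maximum norm, and $h$ is the binary entropy function.

\section{Problem Formulation}
\subsection{General Hypothesis Testing}
Let $\bp_1,\dots,\bp_m$ be distinct distributions with full support on an alphabet $\mathcal X$ of size $M$. Under hypothesis $H_k$, the records $X_1,\dots,X_n$ are i.i.d.\ with law $\bp_k$. A subscript $k$ on $P$, $\E$ or $I$ means that $H_k$ holds.

\subsection{Privacy Considerations}
Respondent $i$ holds $X_i$ and private randomness. A \emph{protocol} is a finite sequence of public coin tosses and messages, all with finitely many values. The past transcript determines who speaks next. A message may depend on the past transcript and on the speaker's record and randomness. Respondents may speak repeatedly.

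Given positive budgets $\epsilon_1,\dots,\epsilon_m$, a protocol with transcript $\Pi$ is \emph{private} if
\begin{equation}\label{eq:privacy}
I_k(X_i;\Pi)\le\epsilon_k\qquad\text{for all } i,k.
\end{equation}
It is \emph{non-interactive} if each respondent sends one message that ignores the other messages. If everyone applies the same mechanism $\bW$, then \eqref{eq:privacy} reduces to $I(\bp_k,\bW)\le\epsilon_k$.

\subsection{The Privacy-Utility Trade-offs}
The memoryless trade-off of~\cite{Liao} is
\begin{equation}\label{eq:put}
\max_{\bW}\ \min_{k\ge2}D_{k1}(\bW)\quad\text{s.t.}\quad I(\bp_k,\bW)\le\epsilon_k\ \ \forall k.
\end{equation}

We also consider a more demanding goal. Let $\bq_1,\dots,\bq_m$ be distinct target distributions with full support on a finite alphabet $\mathcal Y$. A rate $\rho$ is \emph{achievable} if, for all large $n$, there are a private protocol and a randomized function of its transcript whose law under each $H_k$ is exactly $\bq_k^{\otimes\lfloor\rho n\rfloor}$. Let $\rho^*$ be the supremum of achievable rates. Let $\rho_0$ be the same supremum without \eqref{eq:privacy}.

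The main case is $\bq_k=\bp_k$, where $\rho_0=1$. Any procedure designed for $\lfloor\rho n\rfloor$ raw records can then be run on the synthetic ones, with identical error probabilities and risks. Exactness is essential here. If a vanishing total variation error were allowed, the curator could guess $k$ and sample from $\bp_k$ at any rate, but the error exponents would not be reproduced.

\section{Reduction to a Single Letter}
\begin{lemma}\label{lem:compact}
As $\bW$ ranges over all mechanisms, the vector of all leakages $I(\bp_k,\bW)$ and all divergences $D_{kj}(\bW)$ ranges over a compact convex set. Each point is attained with finitely many outputs.
\end{lemma}
\begin{proof}
Let $\bar\bp$ be the average of the $\bp_k$, let $U\sim\bar\bp\bW$, and let $\bw$ be the likelihood vector of $U$, scaled so that $\bar\bp\cdot\bw=1$. Then $\bw$ is a random point of a simplex and its mean is the all-ones vector. Every such random point comes from a mechanism. Moreover,
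\begin{align*}
I(\bp_k,\bW)&=\E\sum_x p_k(x)w(x)\log\frac{w(x)}{\bp_k\cdot\bw},\\
D_{kj}(\bW)&=\E\,(\bp_k\cdot\bw)\log\frac{\bp_k\cdot\bw}{\bp_j\cdot\bw}.
\end{align*}
The integrands are continuous in $\bw$. The set is therefore an affine slice of the convex hull of a compact set, and Carath\'eodory's theorem applies.
\end{proof}

\begin{lemma}\label{lem:single}
For every private protocol and every $k$, there is a mechanism $\bW$ with $I(\bp_k,\bW)\le\epsilon_k$ such that the laws of the transcript satisfy
\[
D(P_k\|P_j)=nD_{kj}(\bW)\qquad\text{for all } j.
\]
For a non-interactive protocol, one $\bW$ serves for all $k$.
\end{lemma}
\begin{proof}
Grouping the factors of a transcript probability by speaker gives $P(\pi|x^n)=\prod_i w_{i,\pi}(x_i)$. Put
\[
W_i(\pi|x)=P_k(\pi|X_i=x)=w_{i,\pi}(x)\prod_{l\ne i}\bp_k\cdot\bw_{l,\pi}.
\]
Then $I(\bp_k,\bW_i)=I_k(X_i;\Pi)$ and
\[
D_{kj}(\bW_i)=\E_k\log\frac{\bp_k\cdot\bw_{i,\Pi}}{\bp_j\cdot\bw_{i,\Pi}}.
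\]
These divergences sum over $i$ to $D(P_k\|P_j)$. Let $\bW$ choose $i$ uniformly and release $i$ together with the output of $\bW_i$. In the non-interactive case, let $\bW_i$ instead release the public coins and the message of respondent $i$.
\end{proof}

Let $\mathcal D_k$ be the set of vectors $(E_j)_{j\ne k}$ for which some $\bW$ has $I(\bp_k,\bW)\le\epsilon_k$ and $D_{kj}(\bW)\ge E_j$ for all $j\ne k$. It is closed by Lemma~\ref{lem:compact}, and it involves the leakage under $H_k$ only.

\section{Binary Hypothesis Testing}
\subsection{The Worst Case of the Memoryless Trade-off}
\begin{theorem}\label{thm:binary}
For all $\bp_1,\bp_2$ and $\epsilon>0$, some mechanism satisfies $I(\bp_1,\bW)\le\epsilon$, $I(\bp_2,\bW)\le\epsilon$ and
\begin{equation}\label{eq:binary}
D(\bp_2\bW\|\bp_1\bW)\ge(1-e^{-\epsilon})\,D(\bp_2\|\bp_1).
\end{equation}
For every $\epsilon$, the constant $1-e^{-\epsilon}$ is the best possible.
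\end{theorem}

The proof is in Appendix~\ref{app:binary}. We minimize a weighted leakage plus $\beta$ times the lost divergence. At a minimizer, no output can profitably be split. This bounds the Laplace transform of each posterior, and a differential inequality then shows that the lost divergence is at most $1/\beta$. Integrating over $\beta$ gives \eqref{eq:binary}.

\subsection{Least Favorable Hypotheses}
Let $\varphi(x)=\log x-\Gamma'(x)/\Gamma(x)$. This function decreases from $\infty$ to $0$. The product $x\varphi(x)$ lies between $1/2$ and $1$, and it tends to $1$ as $x\to0$ and to $1/2$ as $x\to\infty$~\cite{Alzer}. For $\Delta>0$ and $0<\rho<1$, define
\begin{equation}\label{eq:R}
R(\Delta,\rho)=\int_{(1-\rho)\Delta}^{\Delta}\varphi^{-1}(u)\,du .
\end{equation}
It follows that
\begin{equation}\label{eq:Rbounds}
\tfrac12\log\tfrac1{1-\rho}\le R(\Delta,\rho)\le\log\tfrac1{1-\rho}.
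\end{equation}
The lower bound is the limit as $\Delta\to0$, and the upper bound is the limit as $\Delta\to\infty$.

\begin{proposition}\label{prop:gamma}
(a) For every pair $\bp_k,\bp_j$, some $\bW$ has $I(\bp_k,\bW)\le R(D_{kj},\rho)$ and $D_{kj}(\bW)\ge\rho D_{kj}$.

(b) Given $\Delta_2,\dots,\Delta_m>0$, there is a sequence of families on finite alphabets, with $D_{1j}\to\Delta_j$, along which any mechanisms with $D_{1j}(\bW)\ge\rho D_{1j}$ for all $j\ge2$ satisfy
\[
\liminf I(\bp_1,\bW)\ge\sum_{j\ge2}R(\Delta_j,\rho).
\]
\end{proposition}

The proof is in Appendix~\ref{app:gamma}. Part (a) rests on multiplying the likelihood ratio by Gamma noise. In part (b), the likelihood ratios are independent Gamma variables.

\begin{remark}
As $\Delta\to0$, the guaranteed fraction tends to $1-e^{-2\epsilon}$. Its slope at zero agrees with the Euclidean solution in~\cite{Liao}, whose value for close hypotheses is about $2\epsilon D_{21}$. Distant hypotheses can cost up to twice as much leakage, and no more.
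\end{remark}

\section{$m$-ary Hypothesis Testing}
\subsection{Memoryless Mechanisms}
With a third hypothesis, the guarantee of Theorem~\ref{thm:binary} disappears.

\begin{theorem}\label{thm:three}
Let $m,M\ge3$ and $\epsilon,\eta>0$. There are $m$ hypotheses on $M$ symbols, with $D_{21}=\min_{k\ge2}D_{k1}$, such that $I(\bp_3,\bW)\le\epsilon$ implies
\[
D_{21}(\bW)\le\Big(\frac{\epsilon+\log2}{\log(M-1)}+\eta\Big)D_{21}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:three}. The symbols that separate $\bp_2$ from $\bp_1$ are rare under both, but common under $\bp_3$. Thus, for $\epsilon\ge1$, the optimum of \eqref{eq:put} is within a constant factor of subsampling in the worst case. By Lemma~\ref{lem:single}, the bound also limits the synthesis rate of every non-interactive protocol.

\subsection{Exact Synthesis with Interaction}
\begin{theorem}\label{thm:rate}
For all hypotheses, targets and budgets, $\rho^*=\min\{\rho_0,\rho_1\}$, where
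\begin{equation}\label{eq:rate}
\rho_1=\min_k\ \max_{\bW:\,I(\bp_k,\bW)\le\epsilon_k}\ \min_{j\ne k}\frac{D(\bp_k\bW\|\bp_j\bW)}{D(\bq_k\|\bq_j)}.
\end{equation}
In particular, $\rho^*=\rho_1$ when $\bq_k=\bp_k$ for all $k$. Every rate below $\rho^*$ is achieved in three rounds, and the third round is used with exponentially small probability. For every $n$, no private protocol synthesizes more than $\rho_1n$ records.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The first round estimates the hypothesis. The second tests the estimate $k$ with a mechanism that is near-optimal in \eqref{eq:rate}. If the test accepts, the curator normally samples from a correction of $\bq_k^{\otimes N}$ supported on typical strings, where $N=\lfloor\rho n\rfloor$.

The difficulty is to supply the atypical strings, with exactly the right probabilities under all hypotheses at once, from a third round that almost never occurs. In that round the curator sees all the records and splits a sample into two parts. Splits whose parts have different types are exponentially rare, so their probabilities can be multiplied by exponentially large weights. The required weights solve a linear system that is a small perturbation of the identity.

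\begin{theorem}\label{thm:worst}
Let $\bq_k=\bp_k$ for all $k$. Then $\rho^*\ge\rho$ whenever $\sum_{j\ne k}R(D_{kj},\rho)\le\epsilon_k$ for every $k$. If all budgets equal $\epsilon$, the infimum over all families of $m$ hypotheses on finite alphabets is
\begin{equation}\label{eq:worst}
\inf\rho^*=1-e^{-\epsilon/(m-1)}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $k$. Apply the $m-1$ mechanisms of Proposition~\ref{prop:gamma}(a) to the same record with independent randomness, and release all their outputs. The leakage is at most the sum of their leakages, and each divergence is at least $\rho D_{kj}$. Theorem~\ref{thm:rate} gives the first claim, and \eqref{eq:Rbounds} gives ``$\ge$'' in \eqref{eq:worst}.

If $\rho>1-e^{-\epsilon/(m-1)}$, then $(m-1)R(\Delta,\rho)>\epsilon$ for large $\Delta$. Proposition~\ref{prop:gamma}(b) then provides a family with $\rho_1<\rho$.
\end{proof}

\subsection{All Error Exponents}
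Call a matrix of positive numbers $(E_{kj})_{k\ne j}$ \emph{attainable} if some sequence of private protocols and decision rules has
\[
\liminf_{n\to\infty}-\tfrac1n\log P_j(\text{decide }k)\ge E_{kj}\qquad\text{for all }k\ne j.
\]
Let $\mathcal E_0$ be the set of matrices attainable without privacy, which is described in~\cite{Tuncel}.

\begin{theorem}\label{thm:region}
A matrix is attainable if and only if it belongs to $\mathcal E_0$ and its $k$th row belongs to $\mathcal D_k$ for every $k$.
\end{theorem}
\begin{proof}
An attainable matrix lies in $\mathcal E_0$. Data processing gives
\[
D(P_k\|P_j)\ge P_k(\text{decide }k)\log\frac1{P_j(\text{decide }k)}-\log2 .
\]
Since $P_k(\text{decide }k)\to1$ and $\mathcal D_k$ is closed, Lemma~\ref{lem:single} gives the row conditions.

Conversely, fix $\theta<1$ and run the protocol of Lemma~\ref{lem:test} in Appendix~\ref{app:rate}. If it names a hypothesis, decide accordingly. Otherwise have all records disclosed and apply a non-private test with exponents $(E_{kj})$. This is private for large $n$ and attains $(\theta E_{kj})$. Let $\theta\to1$ by a diagonal argument.
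\end{proof}

\begin{remark}
For $m=2$, privacy only intersects the non-private region with a rectangle. This settles the interactive version of the R\'enyi divergence setting of~\cite{Liao}, where both errors decay exponentially. For example, as $\bp_2\to\bp_1$, the Chernoff information is asymptotic to $D_{12}/4$ and to $D_{21}/4$. By Proposition~\ref{prop:gamma}(a), any budget above $\frac12\log\frac43\approx0.144$ nats then preserves the Bayesian error exponent in full.
\end{remark}

\section{Numerical Illustration}
Table~\ref{tab} evaluates the guarantees for a budget of one bit, $\epsilon=\log2$. The first row holds on every alphabet. The second is the limit of the guarantee in Theorem~\ref{thm:worst} as all $D_{kj}\to0$. With two hypotheses, one bit per respondent suffices for any synthesis rate below one half, however long the records are.

\begin{table}[h]
\centering
\caption{Guaranteed synthetic records per respondent}\label{tab}
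\begin{tabular}{|l|c|c|c|}\hline
 & $m=2$ & $m=3$ & $m=5$\\\hline
Arbitrary hypotheses & 0.500 & 0.293 & 0.159\\\hline
Close hypotheses & 0.750 & 0.500 & 0.293\\\hline
Subsampling, $M=2^{32}$ & 0.031 & 0.031 & 0.031\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
With interaction, the worst-case cost of MI privacy depends only on the number of hypotheses, and one formula governs all decision problems. Without interaction, an alphabet-free guarantee for the Chernoff-Stein exponent exists only for two hypotheses.

The results have limits. MI bounds leakage on average, and our protocol uses this freedom by disclosing all records with exponentially small probability. The number of respondents needed to approach $\rho^*$ depends on the hypotheses. We also give no efficient algorithm for the maximization in \eqref{eq:rate}. It remains open what rate is achievable if each respondent may speak only once.

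\appendices
\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}
For $\kappa>0$ and $0<z<1$, put
\[
g(z)=-h(z)-\log z=(1-z)\log\tfrac{1-z}{z},\qquad f=\kappa g-h.
\]
Then $f''(z)=(z+\kappa)/(z^2(1-z))$.

\begin{lemma}\label{lem:stable}
Let $Z$ take finitely many values in $(0,1)$ and have mean $z_0$ under $\mu$. Put $F(z)=f(z)-f(z_0)-f'(z_0)(z-z_0)$. If $D(\mu'\|\mu)\ge F(\E_{\mu'}Z)$ for all $\mu'\ll\mu$, then
\[
\E_\mu g(Z)-g(z_0)\le1/\kappa .
\]
\end{lemma}
\begin{proof}
For $t\ge0$, the Gibbs variational formula gives
\begin{equation}\label{eq:laplace}
\E_\mu e^{-tZ}\le G(t):=\exp\max_{z}\{-tz-F(z)\}.
\end{equation}
The maximizer $z=z(t)\in(0,z_0]$ solves $t=\int_z^{z_0}f''(u)\,du$. Hence $G'=-zG$ and $G''=(z^2+1/f''(z))G$.

Comparing second-order terms in \eqref{eq:laplace} at $t=0$ gives $\operatorname{Var}Z\le1/f''(z_0)$. Relative entropy is at most the $\chi^2$ divergence, so
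\begin{equation}\label{eq:part1}
h(z_0)-\E_\mu h(Z)\le\frac{\operatorname{Var}Z}{z_0(1-z_0)}\le\frac{z_0}{\kappa}.
\end{equation}

Since $(u+\kappa)/(1-u)$ increases in $u$,
\[
t\ge\frac{z+\kappa}{1-z}\Big(\frac1z-\frac1{z_0}\Big).
\]
Therefore, for $t>0$,
\[
\frac{G'+z_0G}{t}\le\frac{z_0z(1-z)}{z+\kappa}\,G=-\frac{z_0}{\kappa}(G'+G'').
\]
Integrate over $(0,T)$. We have $G+G'=(1-z)G\ge0$, with value $1-z_0$ at zero, so the integral is at most $z_0(1-z_0)/\kappa$.

Let $\phi(t)=G(t)-e^{-tz_0}$. Then $\phi\ge0$, $\phi(t)=O(t^2)$ at zero, and $G'+z_0G=\phi'+z_0\phi$. Integration by parts shows that $\int_0^T\phi'(t)\,dt/t\ge0$. Thus $\int_0^\infty\phi(t)\,dt/t\le(1-z_0)/\kappa$. By Frullani's integral and \eqref{eq:laplace},
\begin{equation}\label{eq:part2}
\E_\mu\log\frac{z_0}{Z}=\int_0^\infty\frac{\E_\mu e^{-tZ}-e^{-tz_0}}{t}\,dt\le\frac{1-z_0}{\kappa}.
\end{equation}
Add \eqref{eq:part1} and \eqref{eq:part2}.
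\end{proof}

Put $\Delta=D_{21}$ and $\ell(\bW)=\Delta-D_{21}(\bW)$. For $0<\nu<1$ and $\beta\ge0$, let
\[
\Phi_\nu(\beta)=\min_{\bW}\{\nu I(\bp_1,\bW)+(1-\nu)I(\bp_2,\bW)+\beta\ell(\bW)\}.
\]
We claim that for $\beta>0$, a minimizer with finitely many outputs has $\ell(\bW)\le1/\beta$.

Let $K\in\{1,2\}$ have law $(\nu,1-\nu)$, let $X\sim\bp_K$, and let $U$ be the output. Write $Z=P(K=1|X)$ and $Z_U=\E[Z|U]$. The weighted leakage is
\[
I(X;U|K)=I(X;U)-h(\nu)+\E h(Z_U),
\]
and direct substitution gives
\begin{equation}\label{eq:loss}
(1-\nu)\,\ell(\bW)=\E g(Z)-\E g(Z_U).
\end{equation}
With $\kappa=\beta/(1-\nu)$, the objective is therefore $I(X;U)-\E f(Z_U)$ plus a constant.

Let $\mu$ be the posterior of $X$ given an output $u$ of a minimizer, and let $\mu'\ll\mu$. For small $s>0$, split $u$ into two outputs with relative weights $s$ and $1-s$ and posteriors $\mu'$ and $(\mu-s\mu')/(1-s)$. With $z_0=Z_u$, the objective changes by
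\[
P(u)\,s\,\big[D(\mu'\|\mu)-F(\E_{\mu'}Z)\big]+O(s^2).
\]
This cannot be negative, so Lemma~\ref{lem:stable} applies to every posterior. Averaging over $u$ in \eqref{eq:loss} proves the claim.

The function $\Phi_\nu$ is concave and Lipschitz, and $\Phi_\nu(0)=0$. Wherever it is differentiable, its derivative is $\ell$ at a minimizer. Hence $\Phi_\nu(\beta)\le\int_0^\beta\min\{\Delta,1/b\}\,db$. Put $\ell_0=e^{-\epsilon}\Delta$. Lemma~\ref{lem:compact} and the minimax theorem give
\begin{align*}
\min_{\bW:\,\ell(\bW)\le\ell_0}\max_kI(\bp_k,\bW)&=\sup_{\nu,\beta}\{\Phi_\nu(\beta)-\beta\ell_0\}\\
&\le\log(\Delta/\ell_0)=\epsilon .
\end{align*}
This proves \eqref{eq:binary}. Optimality of the constant follows from Proposition~\ref{prop:gamma}(b) with $m=2$, the labels exchanged, and $\Delta_2\to\infty$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}
Let $X\sim\bp_k$, $T=p_j(X)/p_k(X)$ and $\Delta=D_{kj}$. Put
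\[
d(t,a)=\tfrac ta-1-\log\tfrac ta,\qquad b(x)=\log\Gamma(x)-x\log x+x,
\]
so that $b'=-\varphi$ and $\E d(T,1)=\Delta$. The likelihood ratio of an output $U$ is $\E[T|U]$. Hence the lost divergence is
\[
\ell=\Delta-D_{kj}(\bW)=\min_{a(\cdot)}\E\,d(T,a(U)).
\]
Let $\alpha=\varphi^{-1}(\Delta)$ and $\Lambda(\beta)=\int_0^\beta\min\{\Delta,\varphi(x)\}\,dx$. Then $\Lambda(\beta)=\alpha\Delta+b(\alpha)-b(\beta)$ for $\beta\ge\alpha$, and
\begin{equation}\label{eq:legendre}
\max_{\beta\ge0}\{\Lambda(\beta)-\beta(1-\rho)\Delta\}=R(\Delta,\rho),
\end{equation}
with the maximum at $\beta=\varphi^{-1}((1-\rho)\Delta)>\alpha$.

\emph{(a)} By Lemma~\ref{lem:compact}, convex duality and \eqref{eq:legendre}, it suffices to find for each $\beta\ge0$ a mechanism with $I(\bp_k,\bW)+\beta\ell\le\Lambda(\beta)$. For $\beta\le\alpha$, a constant output does this.

For $\beta>\alpha$, put $s=\beta-\alpha$ and release a standard Gamma variable of shape $s$ divided by $T$. The channel density is $W(u|t)=t^su^{s-1}e^{-tu}/\Gamma(s)$. Define a probability density and an estimator by
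\[
r(u)=\frac{\Gamma(\beta)\,\alpha^\alpha u^{s-1}}{\Gamma(\alpha)\Gamma(s)(\alpha+u)^\beta},\qquad a(u)=\frac{\beta}{\alpha+u}.
\]
For all $t,u>0$,
\[
\log\frac{W(u|t)}{r(u)}+\beta d(t,a(u))=\alpha d(t,1)+b(\alpha)-b(\beta).
\]
The expectation of the first term bounds $I(\bp_k,\bW)$ from above, and that of the second bounds $\beta\ell$. The right side has expectation $\Lambda(\beta)$.

\emph{(b)} Suppose first that $T$ is Gamma with shape and rate $\alpha$. Then $\E T=1$ and $\E d(T,1)=\varphi(\alpha)=\Delta$. The density of $\log T$ at $\log t$ is $\exp(-\alpha d(t,1)-b(\alpha))$, so its differential entropy is $\alpha\Delta+b(\alpha)$.

Given a finite-valued output $U$, compare the conditional law of $\log T$ with the density $\exp(-\beta d(t,a(U))-b(\beta))$, where $a(U)=\E[T|U]$. The conditional differential entropy is at most $\beta\ell+b(\beta)$. Thus
\begin{equation}\label{eq:slb}
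I(T;U)\ge\Lambda(\beta)-\beta\ell\qquad(\beta\ge\alpha).
\end{equation}

Now let $T_2,\dots,T_m$ be independent under $P_1$, with $T_j$ Gamma of shape and rate $\varphi^{-1}(\Delta_j)$. Let $dP_j=T_j\,dP_1$. Quantize on increasingly fine finite grids to obtain $\bp_1,\dots,\bp_m$, so that $D_{1j}\to\Delta_j$. A mechanism on the grid cells is also a mechanism on $(T_j)$, with the same leakage and output laws. If it keeps $\rho D_{1j}$, its loss in the continuous pair is at most $(1-\rho)\Delta_j+o(1)$. Independence gives $I(\bp_1,\bW)\ge\sum_jI(T_j;U)$. Apply \eqref{eq:slb} and \eqref{eq:legendre} to each term. \hfill$\square$

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
Let $J=M-1$ and $\mathcal X=\{0,\dots,J\}$. For small $\lambda>0$ and $1\le i\le J$, put
\[
p_2(i)=\lambda^i,\qquad p_1(i)=\lambda^i\exp(-\lambda^{-i}),
\]
with the remaining mass at $0$. For $k\ge3$, put $p_k(0)=(k-2)\lambda$ and spread the rest uniformly. As $\lambda\to0$, we have $D_{21}\to J$ and $D_{k1}\to\infty$ for $k\ge3$.

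Fix an output $u$ of $\bW$ that has positive probability. Write $w_i=W(u|i)$, $A=\bp_2\cdot\bw$, $B=\bp_1\cdot\bw$ and $S=\sum_{i\ge1}w_i$. Let $i$ be the smallest index with $p_2(i)w_i\ge\sqrt\lambda A$. It exists when $M\sqrt\lambda\le1$.

If $i=0$, put $a=p_2(0)w_0$. Then $B\ge a$ and $A-a\le\lambda S$, so
\[
A\log(A/B)\le(A/a)(A-a)\le\sqrt\lambda\,S .
\]
If $i\ge1$, then $B\ge\sqrt\lambda A\exp(-\lambda^{-i})$ and $A\le J\sqrt\lambda A+\lambda^i(w_i+\lambda S)$. Hence
\[
A\log(A/B)\le(w_i+\lambda S)\,\frac{1+\lambda\log(1/\lambda)}{1-J\sqrt\lambda}.
\]
The quantities $S$ sum over $u$ to $J$. Therefore, uniformly in $\bW$,
\[
D_{21}(\bW)\le\sum_u\max_{i\ge1}W(u|i)+o(1)=JP_c+o(1),
\]
where $P_c$ is the best probability of guessing a uniform symbol of $\{1,\dots,J\}$ from the output. Concavity of MI in the input law and Fano's inequality give
\[
I(\bp_3,\bW)\ge(1-\lambda)(P_c\log J-\log2).
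\]
Taking $\lambda$ small completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Clearly $\rho^*\le\rho_0$. If a private protocol synthesizes $N$ records, data processing gives $N\,D(\bq_k\|\bq_j)\le D(P_k\|P_j)$ for all $k\ne j$. Lemma~\ref{lem:single} then gives $N\le\rho_1n$. It remains to prove achievability.

\begin{lemma}\label{lem:test}
Let $(E_{kj})$ be positive, with $k$th row in $\mathcal D_k$ for every $k$, and let $0<\theta<1$. There are $c>0$ and, for large $n$, a two-round protocol with a verdict $A\in\{1,\dots,m,?\}$ such that
\[
P_k(A\ne k)\le e^{-cn},\qquad P_j(A=k)\le e^{-n\theta E_{kj}}\quad(j\ne k).
\]
The protocol is private for large $n$, and remains so if it is followed by a round disclosing all records, provided that this round has probability $o(1)$ under each hypothesis.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ with $(1-\eta)^2>\theta$. Take a mechanism witnessing the $k$th row and erase its output with probability $\eta$. The result $\bW_k$ has
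\[
I(\bp_k,\bW_k)\le(1-\eta)\epsilon_k,\qquad D_{kj}(\bW_k)\ge(1-\eta)E_{kj}.
\]

In the first round, each of $\lceil\eta n\rceil$ respondents discloses its record with a fixed probability $a>0$, where $a\log M\le\min_k\epsilon_k/2$. The maximum likelihood estimate $\hat k$ has exponentially small error probability. In the second round, the other respondents apply $\bW_{\hat k}$. Set $A=\hat k$ if, for every $j\ne\hat k$, the log-likelihood ratio of $H_{\hat k}$ to $H_j$ in this round is at least $n\theta E_{\hat kj}$. Otherwise set $A={?}$.

The summands of these ratios are bounded, so Hoeffding's inequality gives the first bound. Markov's inequality for the likelihood ratio gives the second.

Under $H_k$, a first-round respondent leaks at most $\epsilon_k/2$. A second-round respondent leaks
\[
\sum_lP_k(\hat k=l)\,I(\bp_k,\bW_l)\le(1-\eta)\epsilon_k+o(1).
\]
By the chain rule, a final round adds at most its probability times $\log M$.
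\end{proof}

Fix $0<\rho<\rho'<\min\{\rho_0,\rho_1\}$. Put $N=\lfloor\rho n\rfloor$, $N'=\lfloor\rho'n\rfloor$ and $\Delta_{kj}=D(\bq_k\|\bq_j)$. Write $q_k^N(y)$ for the probability of a string $y\in\mathcal Y^N$ under $\bq_k^{\otimes N}$.

Since $\rho'<\rho_0$, for large $n$ some channel turns $X^n$ into a string $(Y,Y')\in\mathcal Y^N\times\mathcal Y^{N'-N}$ with law $\bq_k^{\otimes N'}$ under each $H_k$. We regard this string as always defined. The curator generates it only if the records are disclosed. Let $A$ be the verdict of Lemma~\ref{lem:test} for $E_{kj}=\rho_1\Delta_{kj}$ and $\theta=\rho'/\rho_1$.

\emph{Step 1: typical sets.} Let $\mathcal T_k\subset\mathcal Y^N$ consist of the strings whose type is within $2\zeta$ of $\bq_k$. Let $\mathcal B_k\subset\mathcal Y^{N'-N}$ consist of those whose type is within $\zeta$ of $\bq_k$. On these sets, the per-symbol log-likelihood ratio of $\bq_k$ to $\bq_j$ is within $L\zeta$ of $\Delta_{kj}$, where $L$ depends only on the targets. Choose $\zeta>0$ so small that the $\mathcal B_k$ are disjoint and
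\begin{equation}\label{eq:zeta}
\rho(\Delta_{kj}+L\zeta)<\rho'(\Delta_{kj}-L\zeta)\qquad\text{for all }k\ne j.
\end{equation}
Define a second verdict by $A'=k$ if $(Y,Y')\in\mathcal T_k\times\mathcal B_k$, and $A'={?}$ if there is no such $k$. Both verdicts are correct except with exponentially small probability. For $j\ne k$, each equals $k$ with $P_j$-probability at most $\exp(-N'(\Delta_{kj}-L\zeta))$.

\emph{Step 2: the protocol.} After the two rounds, toss a public coin $\xi\in\{0,1,2\}$ with probabilities $1-2\delta$, $\delta$, $\delta$. Put $V=A$ if $\xi=0$, and $V=A'$ if $\xi=1$. Disclose all records if $\xi\ne0$ or $V={?}$. We will take $\delta$ exponentially small, so the protocol is private. Define
\begin{align*}
C_{jk}&=P_j(V=k\mid\xi\ne2),\\
a_j(y)&=P_j(V\ne{?}\mid Y=y,\ \xi\ne2).
\end{align*}
Uniformly in $\delta$, the matrix $(C_{jk})$ is exponentially close to the identity. By \eqref{eq:zeta}, also uniformly in $\delta$,
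\begin{equation}\label{eq:offdiag}
C_{jk}\,\frac{q_k^N(y)}{q_j^N(y)}\le e^{-\Omega(n)}\qquad(y\in\mathcal T_k,\ j\ne k).
\end{equation}
The branch $\xi=1$ ensures that, for large $n$,
\begin{equation}\label{eq:floor}
a_k(y)\ge\delta\,P_k(Y'\in\mathcal B_k)\ge\delta/2\qquad(y\in\mathcal T_k).
\end{equation}

\emph{Step 3: the output rule.} For an array $v=(v_k(y))$ to be chosen, put
\begin{align*}
Q_k(y)&=v_k(y)\,q_k^N(y)\,\one\{y\in\mathcal T_k\}/C_{kk},\\
\omega(y,y')&=\sum_lv_l(y)\,\one\{y\notin\mathcal T_l,\ y'\in\mathcal B_l\}.
\end{align*}
Let $\bar\omega(y,y')$ be the average of $\omega$ over all permutations of the $N'$ symbols. The curator acts as follows.
\begin{itemize}
\item If $\xi\ne2$ and $V=k$, output a sample from $Q_k$.
\item If $\xi\ne2$ and $V={?}$, output $Y$.
\item If $\xi=2$, permute $(Y,Y')$ and output the first $N$ symbols. A permutation is chosen with probability
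\begin{equation}\label{eq:perm}
\frac1{N'!}\Big(1+\frac{1-\delta}{\delta}(\omega-\bar\omega)\Big),
\end{equation}
where $\omega$ is evaluated at the permuted string.
\end{itemize}
The weights \eqref{eq:perm} sum to one. Step 5 verifies that they are nonnegative and that each $Q_k$ is a distribution.

The law of $(Y,Y')$ and the function $\bar\omega$ are permutation invariant. Hence the probability of output $y$ under $H_j$ is
\begin{equation}\label{eq:law}
q_j^N(y)\,\big[1+(1-\delta)\big((\mathcal Lv)_j(y)-a_j(y)\big)\big],
\end{equation}
where $\mathcal L$ is the linear map
\[
(\mathcal Lv)_j(y)=\E_j\big[(\omega-\bar\omega)(y,Y')\big]+\sum_kC_{jk}\frac{Q_k(y)}{q_j^N(y)}.
\]
So we must solve $\mathcal Lv=a$.

\emph{Step 4: $\mathcal L$ is close to the identity.} If $\omega(y,y')\ne0$, the types of $y$ and $y'$ differ by more than $\zeta$. The type of $y$ then differs from that of the whole string by more than $\zeta(1-N/N')$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, at most a fraction
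\[
2|\mathcal Y|\exp\big(-2N\zeta^2(1-N/N')^2\big)
\]
of the permutations of any string have this property. Since $\|\omega\|\le\|v\|$, we get $\|\bar\omega\|\le e^{-\Omega(n)}\|v\|$.

Next, $\E_j\omega(y,Y')$ differs from $v_j(y)\one\{y\notin\mathcal T_j\}$ by at most $2\|v\|P_j(Y'\notin\mathcal B_j)$. In the sum over $k$, the term $k=j$ equals $v_j(y)\one\{y\in\mathcal T_j\}$, and \eqref{eq:offdiag} controls the others. Thus there is $c'>0$, independent of $\delta$, such that for large $n$ and $\tau=e^{-c'n}$,
\[
\|\mathcal Lv-v\|\le\tau\|v\|,\qquad\|\bar\omega\|\le\tau\|v\|\qquad\text{for all } v.
\]
Set $\delta=4\tau$. Since $0\le a\le1$, the Neumann series gives a solution of $\mathcal Lv=a$ with $\|v\|\le2$ and $\|v-a\|\le2\tau$.

\emph{Step 5: the rule is valid.} By \eqref{eq:floor}, $v_k(y)\ge\delta/2-2\tau=0$ on $\mathcal T_k$, so $Q_k\ge0$. Also $v\ge-2\tau$, so $\omega-\bar\omega\ge-4\tau=-\delta$, and the weights \eqref{eq:perm} are nonnegative.

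Finally, multiply $(\mathcal Lv)_j(y)=a_j(y)$ by $q_j^N(y)$ and sum over $y$. Exchangeability gives $\E_j[(\omega-\bar\omega)(Y,Y')]=0$. Hence
\[
\sum_kC_{jk}\sum_yQ_k(y)=\sum_kC_{jk}\qquad\text{for all } j.
\]
The matrix $(C_{jk})$ is invertible, so every $Q_k$ has total mass one. By \eqref{eq:law}, the output has law exactly $\bq_j^{\otimes N}$ under every $H_j$. \hfill$\square$

\end{document}
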